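# Adaptive Corruption Costs Only a Polylogarithmic Factor in Matrix Completion and Robust Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an adversary gains by seeing the sampled entries of a matrix before corrupting them. Suppose that a parameter in any metric space can be estimated from $n$ observations under Huber contamination of rate $\epsilon$. We prove that it can be estimated, with four times the error, from $n\cdot\mathrm{poly}(\log(n|X|),1/\epsilon)$ observations when a fully informed adversary replaces an $\epsilon/4$ fraction of them. Here $X$ is the set of possible observations, and the statistical model is arbitrary. The best earlier general bound grows like $n^4$, and a logarithmic overhead is necessary. The proof rests on a masking theorem: a few independent extra points can hide, in total variation, all the dependence in a sample from a distribution that is too complex to learn.

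## 1 Introduction

### Background

Guarantees for robust matrix completion often assume that the corruptions are independent of the set of observed entries. Singh [1] drew attention to this assumption in the PG-RMC algorithm [2]. He proposed an algorithm without it, whose stated corruption tolerance is smaller by a factor of the rank. He also asked what role the assumption plays, and what the information-theoretic limits are for noisy matrices.

An analysis of one algorithm cannot tell whether such a loss belongs to the method or to the problem. We therefore compare the two kinds of adversary for every class of matrices, every noise law and every quantity to be estimated. The comparison must be nearly lossless to be useful. Completing a $d\times d$ matrix takes at least $d$ observations, so even a quadratic overhead amounts to reading the whole matrix.

### Related Work

Guarantees for particular robust completion methods appear in [1–4]. Blanc, Lange, Malik and Tan [6] began the general comparison between adversaries who see the sample and those who do not. Blanc and Valiant [7] proved that an algorithm using $n$ samples against an oblivious adversary can be made robust to the corresponding adaptive adversary with $O(n^4\log^2|X|)$ samples. Their reduction is subsampling. It is efficient, and it covers all tasks and all types of corruption.

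Polynomial gaps occur for adversaries who only delete [7], and for Gaussian mean testing at vanishing corruption rates [8]. On infinite domains, learnability itself can differ [9]. Tighter comparisons are known for two simple hypotheses [10].

Several of our tools have close precedents.

- The estimator is a minimum distance estimator in the style of Yatracos [11].
- Removing correlations at a cost in entropy underlies the pinning argument of [7] and Austin's decompositions [12]. Han and Niles-Weed [13] prove approximate independence for permutation mixtures.
- Iterating a variance bound to reach higher derivatives follows Adamczak and Wolff [14].
- We use Good's formula for cumulants [15], the induction of Kim and Vu [16], and norms familiar from U-statistics [17].
- Lemma 7 is a moment matching construction of the kind used in [18, 19].

### Contributions

Our main result is that removing the independence assumption costs only a polylogarithmic factor in the number of observations. The dependence on $1/\epsilon$ is a fixed polynomial, so the corruption rate may vanish with $n$. The conversion between corruption rates is optimal. As a consequence, under Huber contamination, detecting a random rank $r$ matrix takes nearly as many observations as the matrix has parameters.

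The result has three limitations. The estimator is not computationally efficient. The corruption budget is global, rather than per row and column. Finally, the Huber adversary chooses the positions of its outliers as well as their values. Proposition 3 shows that this last condition cannot be dropped.

### Paper Organization

Section 2 gives the model, and Section 3 the estimator and main results. Section 4 outlines the analysis, and Section 5 lists open questions. Appendix A contains all proofs.

## 2 Problem Setup

An observation is a triple $(i,j,y)$, consisting of a position and a reported value. A matrix, a sampling law and a noise law together determine a distribution $D$ on the set $X$ of such triples.

A *model* is any set $\mathcal D$ of distributions on $X$. A *target* is any map $\theta$ from $\mathcal D$ to a metric space. Examples are the matrix under the Frobenius distance, its singular values, and the answer to a test under the discrete metric.

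**Definition 1.** *Under Huber contamination of rate $\epsilon$ [5], the observations are i.i.d. from $(1-\epsilon)D+\epsilon Q$, where $Q$ is an arbitrary distribution on $X$. Under adaptive corruption of rate $\epsilon'$, an adversary sees $m$ i.i.d. observations from $D$ and replaces at most $\epsilon' m$ of them by arbitrary elements of $X$.*

We make three assumptions.

**Assumption 1. Finite precision:** *$X$ is finite and $|X|\ge2$.*

**Assumption 2. Estimation under independent corruptions:** *For some $0<\epsilon<1/2$ and $\rho\ge0$, there is a possibly randomized estimator using $n$ observations with the following property. For every $D\in\mathcal D$ and every Huber contamination of rate $\epsilon$, its output is within $\rho$ of $\theta(D)$ with probability at least $2/3$.*

**Assumption 3. Corruption rates:** *With $\epsilon_*=\epsilon/(1-\epsilon)$, we have $0\le2\epsilon'\le\epsilon_*-\alpha$ for some $\alpha>0$.*

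For a $d\times d$ matrix with $b$-bit entries, $\log|X|=O(b+\log d)$. One may always take $\epsilon'=\epsilon/4$ and $\alpha=\epsilon/2$. The proofs use nothing about $X$ beyond Assumption 1.

## 3 Algorithm and Main Result

Call $D_0,D_1\in\mathcal D$ a *far pair* if $\mathrm{dist}(\theta(D_0),\theta(D_1))>4\rho$. A family $\mathcal E$ of subsets of $X$ is *separating* if every far pair satisfies $|D_0(E)-D_1(E)|>\epsilon_*-\alpha/2$ for some $E\in\mathcal E$.

**Algorithm 1:** Minimum Distance Estimation under Adaptive Corruption

1. Let $\mathcal E$ be a smallest separating family.
2. Let $\widehat P$ be the empirical distribution of the $m$ observations.
3. Find $\widehat D\in\mathcal D$ with $|\widehat D(E)-\widehat P(E)|\le\epsilon'+\alpha/4$ for all $E\in\mathcal E$. Fail if there is none.
4. Return $\theta(\widehat D)$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumptions 1, 2 and 3 hold, and let*
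$$m\ge n\left(\frac{2\log(n|X|)}{\alpha}\right)^{C}.$$
*For every $D\in\mathcal D$ and every adaptive corruption of rate $\epsilon'$, Algorithm 1 returns a point within $4\rho$ of $\theta(D)$ with probability at least $1-2e^{-\alpha^2m/16}$.*

For tests and exact recovery, $\rho=0$ and no accuracy is lost. The limit $\epsilon_*/2$ on the rate cannot be raised. Two distributions at total variation distance strictly between $\epsilon_*$ and $2\epsilon'$ are distinguishable under Huber contamination, while an adaptive adversary can make their large samples coincide.

Without corruptions, some spectral information can be estimated from fewer entries than completion requires [20]. Our analysis shows that independent corruptions can remove almost all of this advantage.

**Corollary 2.** *Let $d\ge5$, $1\le r\le d$, and $L=UV^T/\sqrt r$, where $U,V\in\mathbb R^{d\times r}$ have i.i.d. standard Gaussian entries. An observation is a uniform position $(i,j)$ and a sign with mean $\tanh L_{ij}$. Consider a test using $n$ observations under Huber contamination of rate $\epsilon$. Suppose that it accepts the zero matrix, and rejects $L$ for every $(U,V)$ in a set of probability at least $1/2$, each with probability at least $2/3$. Then $n\ge dr\,(\epsilon/\log d)^{C}$ for an absolute constant $C$.*

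**Proposition 3.** *Fix $\epsilon=1/10$ and a constant $\epsilon'>0$.*

*(a) There are testing problems with $|X|=N$ that need $O(N/\log N)$ observations under Huber contamination and $\Omega(N)$ under adaptive corruption.*

*(b) Suppose that the independent adversary may only alter an $\epsilon$ fraction of the entries before sampling. There is a testing problem on $d\times d$ sign matrices that needs $O(d)$ observations against this adversary and $\Omega(d^2)$ under adaptive corruption.*

## 4 Analysis

Theorem 1 follows from Hoeffding's inequality and a structural statement.

**Theorem 4.** *Under Assumptions 1 and 2, for every $0<\alpha\le\epsilon_*$ there is a separating family with $\log|\mathcal E|\le n(2\log(n|X|)/\alpha)^{C}$, where $C$ is absolute.*

If no small separating family exists, then there is a prior on far pairs that any fixed event separates with only exponentially small probability. We turn this prior into two indistinguishable Huber contaminations. The argument has two components, connected by the following definition.

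Write $\mathrm{Poi}(\lambda)$ for the law of the random multiset in which the multiplicities are independent Poisson variables with means $\lambda(x)$.

**Definition 2.** *Let $D$ be a random distribution on $X$, defined on a finite probability space with law $\pi$. It is $(M,L)$-spread if every law $Q$ on that space satisfies*
$$\mathrm{KL}\big(\mathbb E_Q\mathrm{Poi}(MD)\,\big\|\,\mathbb E_\pi\mathrm{Poi}(MD)\big)\le \mathrm{KL}(Q\|\pi)/L.$$

The first component finds a spread prior.

**Lemma 5.** *Let $\pi$ be a law on a finite set of pairs $(D_0,D_1)$, and let $M,L>0$. There is a law $\pi'$ with $\mathrm{KL}(\pi'\|\pi)\le2LM\log|X|$ under which both $D_0$ and $D_1$ are $(M,L)$-spread.*

The second component masks the dependence that remains. A product of laws denotes convolution, which is the law of the union of independent multisets. The norm $\|\cdot\|$ of a signed measure is its $\ell_1$ norm.

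**Theorem 6.** *(Masking) There are absolute constants $C_1,H_0$ with the following property. Let $n\ge1$, let $H\ge\max(H_0,\log(n|X|))$ be an integer, and let $D$ be $(nH^{C_1},H^3)$-spread. There is a law $\omega$ on multisets, of mean size at most $n/H$, such that*
$$\big\|\big(\mathbb E\,\mathrm{Poi}(nD)-\mathrm{Poi}(n\,\mathbb ED)\big)\,\omega\big\|\le1/H.$$

The added multiset is independent of both $D$ and the sample. Without it, the two laws can be nearly singular.

To prove Theorem 6, we interpolate between $\mathbb ED$ and $D$. Spreadness implies that the derivative along this path is, up to a tiny error, convolution with the cumulants of $D$ of order at most $H$ (Lemma 9). After grouping strongly dependent points into clusters, these cumulants have small operator norms (Lemmas 10–12).

For each cumulant we then construct a curve of laws on small multisets whose tangent is that cumulant. The curve extends much farther than the original path. Choosing random positions on it gives a law that is almost invariant in that direction (Lemma 13).

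Each step loses a factor $H^{O(j)}$ at order $j$, while spreadness gains $H^{-\Omega(C_1j)}$. An absolute constant $C_1$ therefore handles all orders at once.

## 5 Future Work

We have not optimized the exponent in Theorem 1. Proposition 3 leaves open whether $O(n\log n)$ observations suffice at fixed corruption rates when $|X|$ is polynomial in $n$. It would also be useful to identify matrix models in which the reduction can preserve running time, and to obtain a version with a separate budget for each row and column.

## A Appendix

### Notation and standard facts

Finite signed measures on multisets form a commutative Banach algebra under convolution. Let $z^S$ be the point mass at the multiset $S$, and put $u_x=z^{\{x\}}-1$. Then $\mathrm{Poi}(\lambda)=\exp\langle\lambda,u\rangle$.

Write $\mu[\varphi]=\int\varphi\,d\mu$ and $\nabla_x\varphi(S)=\varphi(S+x)-\varphi(S)$, so that $(u_x\mu)[\varphi]=\mu[\nabla_x\varphi]$. For a tuple $x$ of length $|x|$, the symbols $u_x,\nabla_x,\partial_x$ and $\lambda^x$ denote products over its entries. The subtuple on an index set $I$, in increasing order of index, is $x_I$. The mass of a measure $\lambda$ is $|\lambda|$.

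We use the Fock space identity and the Poincaré inequality [21, Chapter 18]. For $\mu=\mathrm{Poi}(\lambda)$ and square integrable $\psi$,
$$\mathrm{Var}_\mu\psi=\sum_{i\ge1}\frac1{i!}\sum_{|x|=i}\lambda^x\,|\mu[\nabla_x\psi]|^2,\qquad \mathrm{Var}_\mu\psi\le\sum_{|x|=1}\lambda^x\mu[|\nabla_x\psi|^2].\tag{1}$$
We also use Mecke's formula $\mathbb E\sum_{x\in S}f(x,S)=\sum_x\lambda(x)\mathbb Ef(x,S+x)$ for $S\sim\mathrm{Poi}(\lambda)$.

Throughout, $H$ exceeds a large absolute constant. A quantity is *negligible* if it is at most $e^{-cH^3}$ for an absolute $c>0$. This property survives taking square roots and multiplying by $e^{O(H^2)}$.

### Proof of Theorem 1

By Hoeffding's inequality, with probability at least $1-2|\mathcal E|e^{-\alpha^2m/8}$ every $E\in\mathcal E$ has clean empirical frequency within $\alpha/4$ of $D(E)$. The adversary changes each frequency by at most $\epsilon'$, so $D$ is feasible in step 3. Every feasible $\widehat D$ satisfies
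$$\max_{E\in\mathcal E}|\widehat D(E)-D(E)|\le2\epsilon'+\alpha/2\le\epsilon_*-\alpha/2.$$
Thus $D,\widehat D$ is not a far pair. By Theorem 4, $\log|\mathcal E|\le\alpha^2m/16$ when $C$ is large enough. □

### Proof of Theorem 4

For a large absolute constant $C_0$, set
$$H=\lceil C_0(\log(n|X|)+1/\alpha)\rceil,\qquad n'=2H^8n,\qquad M=n'H^{C_1},\qquad b=MH^6.$$
Then $H\ge\log(n'|X|)$. Choose a set $\mathcal N$ of far pairs that approximates every far pair within total variation distance $\alpha/8$ in each coordinate. A volume bound allows $\log|\mathcal N|=O(|X|\log(2/\alpha))$.

We claim that for every law $\pi$ on $\mathcal N$ there is $E\subseteq X$ with
$$\pi\{D_1(E)-D_0(E)>\epsilon_*-\alpha/4\}\ge e^{-b}.\tag{2}$$
Apply this repeatedly to the uniform law on the pairs not yet covered. The result is a separating family of size at most $1+e^b\log|\mathcal N|$, which proves the theorem.

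Suppose that (2) fails for some $\pi$ and every $E$.

*Choosing a prior.* The law $D_0^{\otimes n}$ is at most $|X|^n$ times the uniform law on $X^n$. Run the estimator of Assumption 2 on a uniform input and average over $\pi$. This shows that some point $o$ satisfies
$$\pi\{\mathrm{dist}(o,\theta(D_0))\le\rho\}\ge\tfrac23|X|^{-n}.$$
Condition on this event and apply Lemma 5 with $L=H^3$. We obtain $\pi'$ with $\mathrm{KL}(\pi'\|\pi)\le3MH^4$ under which both coordinates are $(M,H^3)$-spread. On its support, $\theta(D_0)$ is within $\rho$ of $o$, and $\theta(D_1)$ is farther than $3\rho$ from $o$.

An event of $\pi$-probability below $e^{-b}$ has $\pi'$-probability at most $(3MH^4+\log2)/b\le\alpha/8$. Hence the means $\bar D_i=\mathbb E_{\pi'}D_i$ are within total variation distance $\epsilon_*-\alpha/8$.

*Masking.* Let $\omega_0,\omega_1$ be given by Theorem 6, applied with $n'$ to $D_0$ and $D_1$. For $i=0,1$, the law
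$$\mu_i=\mathbb E_{\pi'}\mathrm{Poi}(n'D_i)\;\omega_0\,\omega_1\;\mathrm{Poi}\big(n'(\bar D_{1-i}-\bar D_i)_+\big)$$
is within $1/H$ of $\mathrm{Poi}(n'\max(\bar D_0,\bar D_1))\,\omega_0\omega_1$. So $\|\mu_0-\mu_1\|\le2/H$.

*Passing to Huber contamination.* Apply the channel of Lemma 7 to $\mu_i$, and note that $\tau n'=H^3n$. Up to an error $2n'H^{-H}$, the output is a mixture of laws $\mathrm{Poi}(\tau n'D_i+\gamma)$ with random intensities $\gamma\ge0$.

The first three factors of $\mu_i$ contribute at most $4\tau n'/H$ to $\mathbb E|\gamma|$. The contribution of the last factor has mean at most $(1+1/H)\tau n'(\epsilon_*-\alpha/8)$, and variance at most its mean. By the inequalities of Markov and Chebyshev, $|\gamma|\le\epsilon_*\tau n'$ with probability at least $0.99$.

On this event the normalized intensity has the form $(1-\epsilon)D_i+\epsilon Q$. With probability at least $0.99$ there are at least $n$ points. Run the estimator on $n$ of them, chosen and ordered at random.

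For $i=0$, its output is within $2\rho$ of $o$ with probability at least $0.6$. For $i=1$, it is farther than $2\rho$ from $o$ with probability at least $0.6$. This contradicts $\|\mu_0-\mu_1\|\le2/H$. □

**Lemma 7.** *Let $\tau=H^{-5}/2$. There is a random weight $w\in[0,1]$ with $\mathbb Ew\le(1+1/H)\tau$ and the following property. Consider the channel that draws an independent $w$ for each point and replaces the point by a Poisson number of copies with mean $w$. If $|\lambda|\le H^H$, it maps $\mathrm{Poi}(\lambda)$ to within $2|\lambda|H^{-H}$ of $\mathbb E\,\mathrm{Poi}(\tau\lambda+\gamma)$, for a random intensity $\gamma\ge0$ with $\mathbb E|\gamma|\le\tau|\lambda|/H$.*

*Proof.* Take nodes $w_0=H^{-5}$ and $w_l=l^2H^{-3}$ for $1\le l\le H$. Let $\beta_l$ be their Lagrange coefficients for evaluation at zero. For $l\ge1$,
$$|\beta_l|=\frac{w_0}{w_l-w_0}\cdot\frac{2(H!)^2}{(H-l)!(H+l)!}\le\frac4{H^2l^2}.$$
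Since $\sum\beta_l=1$, the negative parts satisfy $\sum\beta_l^-\le1/H$.

Let $w=w_l$ with probability $\tau\beta_l^+/w_l$, and $w=0$ otherwise. Put $f_l(u)=(e^{w_lu}-1)/w_l$. The output law is $\exp\big(\tau\sum_{x,l}\lambda(x)\beta_l^+f_l(u_x)\big)$. Interpolation is exact through degree $H$, while $w_l\le1/H$ and $\|u_x\|=2$. Therefore
$$\Big\|\sum_l\beta_lf_l(u_x)-u_x\Big\|\le H^{-H}.$$
Up to the stated error, the output law is thus $\mathrm{Poi}(\tau\lambda)\exp\big(\tau\sum_{x,l}\lambda(x)\beta_l^-f_l(u_x)\big)$. The second factor is $\mathbb E\,\mathrm{Poi}(\gamma)$, where $\gamma$ receives atoms of weight $w_l$ at $x$ at Poisson rate $\tau\lambda(x)\beta_l^-/w_l$. □

### Proof of Lemma 5

Let $U$ be uniform on $X$, and put
$$\Phi(Q)=\sum_{i=0,1}\mathrm{KL}\big(\mathbb E_Q\mathrm{Poi}(MD_i)\,\|\,\mathrm{Poi}(MU)\big).$$
This is continuous in $Q$, and convexity gives $0\le\Phi\le2M\log|X|$. Let $\pi'$ maximize $\Psi(Q)=\Phi(Q)-\mathrm{KL}(Q\|\pi)/L$. Comparison with $\pi$ gives the entropy bound.

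If $Q\ll\pi'$, then $\pi'+t(Q-\pi')$ is a law for small $t$ of either sign. So the derivative of $\Psi$ in this direction vanishes. Subtracting this derivative from $\Psi(Q)-\Psi(\pi')\le0$ gives
$$\sum_{i=0,1}\mathrm{KL}\big(\mathbb E_Q\mathrm{Poi}(MD_i)\,\|\,\mathbb E_{\pi'}\mathrm{Poi}(MD_i)\big)\le\mathrm{KL}(Q\|\pi')/L.$$
For other $Q$ the right side is infinite. □

### Proof of Theorem 6

From here through Lemma 15, we use the notation of Theorem 6 and set
$$M=nH^{C_1},\qquad k=nH^{-10},\qquad\eta=H^{-30},\qquad\bar D=\mathbb ED.$$
We choose $C_1$ first and $H_0$ afterwards. For $2\le j\le H$ and $x\in X^j$, let $\kappa_j(x)$ be the joint cumulant of $D(x_1),\dots,D(x_j)$. Put $g_j=n^j\kappa_j$ and $G_j=\sum_xg_j(x)u_x$.

Lemmas 12 and 13 give laws $P,\omega_2,\dots,\omega_H$ with $\|G_j\omega_jP\|\le H^{-10}$. Their product $\omega$ has mean size at most $H(3H^3+H^4)\cdot65kH\le n/H$.

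Let $\Lambda_s=n((1-s)\bar D+sD)$ and $Z_s=\mathbb E\,\mathrm{Poi}(\Lambda_s)$. It suffices to prove, for $0\le s\le1$, that
$$\Big\|\Big(\partial_sZ_s-\sum_{j=2}^H\frac{s^{j-1}}{(j-1)!}G_jZ_s\Big)P\Big\|\le H^{-2}.\tag{3}$$
Indeed, (3) gives $\|(\partial_sZ_s)\omega\|\le1/H$, and we integrate over $s$.

Fix a function $A$ with $|A|\le1$, and put $\varphi(S)=P[A(S+\cdot)]$. The function
$$F(v)=\mathrm{Poi}(n(1-s)\bar D+nv)[\varphi]$$
is entire of exponential type. The integral of $A$ against the measure in (3) is
$$\mathcal L(F)=\mathbb E\langle D-\bar D,\partial F(sD)\rangle-\sum_{j=2}^H\frac{s^{j-1}}{(j-1)!}\sum_x\kappa_j(x)\,\mathbb E\partial_xF(sD).$$
The functional $\mathcal L$ vanishes on polynomials of degree at most $H$. To see this, compare coefficients of $t$ in the formal identity
$$\mathbb E\big[\langle D-\bar D,t\rangle e^{s\langle D,t\rangle}\big]=\mathbb E\big[e^{s\langle D,t\rangle}\big]\sum_{j\ge2}\frac{s^{j-1}}{(j-1)!}\sum_x\kappa_j(x)t^x.$$

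Apply Lemma 9 with one copy, $a_1=s$ and $h=H+1$. It gives a remainder $R$ with $\mathcal L(F)=\mathcal L(R)$. We have $ns^2D\le\Lambda_s$ and $10hn/M\le H^{-2}$. By (1) and (4), outside an event of negligible probability,
$$|\partial_xR(sD)|\le n^{|x|}H^{-(H+1-|x|)}\,\mathrm{Poi}(\Lambda_s)[(\nabla_x\varphi)^2]^{1/2}\qquad(|x|\le H).$$
On the exceptional event these derivatives are at most $e^{O(H^2)}$, so that event contributes negligibly.

The first term of $\mathcal L(R)$ is then at most $4nH^{-H}$. By Cauchy–Schwarz and Lemmas 11(a) and 12(b), the term of order $j$ is at most
$$H^{-(H+1-j)}(k\eta^{4j})^{1/2}(2H)^{j/2}\le\sqrt k\,H^{-H}.$$
Since $n\le e^H$, this proves (3). □

For the next two lemmas, let $D_1,\dots,D_q$ be independent copies of $D$, with $q\le H$. Let $a_1,\dots,a_q$ be complex numbers of modulus at most one, and put
$$\Xi=\sum_la_lD_l,\qquad\lambda=\sum_l|a_l|^2D_l.$$
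Let $F$ be any entire function of exponential type on $\mathbb C^X$.

**Lemma 8.** *There is a number $m(F)$, satisfying $m(F+c)=m(F)+c$ for constants $c$, such that outside an event of negligible probability*
$$|F(\Xi)-m(F)|^2\le9\sigma_F^2,\qquad\text{where }\ \sigma_F^2=\sum_{i\ge1}\frac{M^{-i}}{i!}\sum_{|x|=i}\lambda^x|\partial_xF(\Xi)|^2.$$
*If $\Xi=D$ and $F$ is a polynomial with nonnegative coefficients, we may take $m(F)\le2\mathbb EF(D)$.*

*Proof.* Draw conditionally independent $S_l\sim\mathrm{Poi}(MD_l)$. The inequality in Definition 2 holds for the joint law of these samples. Indeed, under any change of the joint prior, the chain rule and convexity bound their divergence by the sum of the conditional divergences of $S_l$ given $D_1,\dots,D_{l-1}$. Definition 2 applies to each summand.

Define the statistic
$$\psi=\Big(\prod_l\prod_{x\in S_l}(1+a_l\partial_x/M)\,F\Big)(0).$$
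Given the $D_l$, it has mean $F(\Xi)$ and, by (1), variance $\sigma_F^2$.

Suppose first that $\psi$ is real, and let $m(F)$ be its smallest unconditional median. Condition on the event $F(\Xi)-m(F)>3\sigma_F$. By Chebyshev's inequality, this raises the probability of $\psi>m(F)$ from at most $1/2$ to at least $8/9$. By Pinsker's inequality, the divergence of the samples exceeds $1/4$. Spreadness therefore bounds the probability of the event by $e^{-H^3/4}$.

The other tail is symmetric. For complex $\psi$, treat the real and imaginary parts separately. In the last assertion, take $q=1$ and $a_1=1$. Then $\psi\ge0$, and Markov's inequality applies. □

**Lemma 9.** *(Polynomial approximation) For $1\le h\le H+1$, there is a polynomial $p$ of degree less than $h$ with the following property. Outside an event of negligible probability, $R=F-p$ satisfies, for all $|x|<h$,*
$$|\partial_xR(\Xi)|^2\le\sup_{i\ge h-|x|}\frac{(10h/M)^i}{i!}\sum_{|y|=i}\lambda^y|\partial_x\partial_yF(\Xi)|^2.\tag{4}$$
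*Suppose also that $|\partial_xF(\Xi)|^2$ and the right side of (4) are at most $B^2$ for all outcomes and all $|x|<h$. Then $|\partial_xR(\Xi)|\le3e^{2H}B$ for all such outcomes and tuples.*

*Proof.* Choose the coefficients of $p$, in decreasing order of degree, so that $m(\partial_xR)=0$ for all $|x|<h$. There are $e^{O(H^2)}$ such tuples, so Lemma 8 holds for all of them at once.

Fix $x$, and let $\beta_i$ be the expression under the supremum in (4), with $R$ in place of $F$. This replacement changes nothing for $i\ge h-|x|$. For smaller $i$, Lemma 8 and $\binom{i+l}{l}\le h^l$ give
$$\beta_i\le9\sum_{l\ge1}10^{-l}\beta_{i+l}\le\sup_{l\ge1}\beta_{i+l}.$$
Downward induction proves (4).

For the last assertion, take one outcome $\Xi_0$ where (4) holds. All derivatives of $p$ at $\Xi_0$ are at most $2B$. Expand $p$ about $\Xi_0$ and use $\|\Xi-\Xi_0\|_1\le2H$. □

**Lemma 10.** *(Domination by clusters) There is a measure $\nu_0$ on tuples of length $1,\dots,H$ such that $\sum_x8^{|x|}\nu_0(x)\le64kH$, each single point has mass at least $k/|X|$, and*
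$$k^{|x|}\,\mathbb ED^x\le\sum_\Pi\prod_{I\in\Pi}\nu_0(x_I)\qquad(|x|\le H).$$
*The sum runs over the partitions $\Pi$ of the index set of $x$.*

*Proof.* Let $0\le i<H$ and let $B\ge0$ be a function on $X^i$. For $I\subseteq[i]$ and $y\in X^I$, put
$$B_{I,y}(v)=\sum_{x:\,x_I=y}B(x)\prod_{l\notin I}v(x_l),\qquad N(B)=\max_{I,y}\,(8k)^{-|I|}\,\mathbb EB_{I,y}(D).$$
Work on the event where Lemma 8 holds for all these polynomials. We show by downward induction on $|I|$ that $B_{I,y}(D)\le4(8k)^{|I|}N(B)$.

Write $F=B_{I,y}$ and $T=(8k)^{|I|}N(B)$. For $|x|=l\ge1$, the induction hypothesis gives $0\le\partial_xF(D)\le4T(8kH)^l$. Also $\sum_{|x|=l}D^x\partial_xF(D)\le H^lF(D)$. Hence
$$\sigma_F^2\le4TF(D)\sum_{l\ge1}(8kH^2/M)^l\le TF(D)/9.$$
Lemma 8 gives $F(D)\le2T+\sqrt{TF(D)}$, so $F(D)\le4T$.

On the exceptional event, use $\|B\|_\infty\le(8k)^iN(B)$. For each $a\in X$ we obtain
$$\sum_xB(x)\,\mathbb E[D(a)D^x]\le c_aN(B),\qquad c_a=4(\bar D(a)+1/|X|).$$
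This holds for every $B\ge0$. By the minimax theorem, there is a probability law $e_{a,i}$ on pairs $(I,y)$ such that, for every $x\in X^i$,
$$\mathbb E[D(a)D^x]\le c_a\sum_I(8k)^{-|I|}e_{a,i}(I,x_I)\,\mathbb ED^{x_{I^c}}.$$
Define $\nu_0(a,y)=kc_a8^{-|y|}\sum_{i<H}\sum_{|I|=|y|}e_{a,i}(I,y)$. Iterating the last inequality proves the domination. The mass bound follows from $\sum_ac_a=8$. The term $i=0$ gives the bound for single points. □

Put $W_0(x)=\max_\Pi\prod_{I\in\Pi}\nu_0(x_I)$. For a weight $W$, write $\|f\|_W^2=\sum_xW(x)|f(x)|^2$.

**Lemma 11.** *(Cumulant bounds) If $C_1$ is large enough, the following hold for $2\le j\le H$.*

*(a) $\sum_xg_j(x)^2/W_0(x)\le k\eta^{4j}$.*

*(b) For every partition of $[j]$ into nonempty sets $A,B$ and all functions $f,f'$,*
$$\Big|\sum_xg_j(x)f(x_A)f'(x_B)\Big|\le\eta^j\|f\|_{W_0}\|f'\|_{W_0}.$$

*Proof.* Take $j$ copies and $a_l=e^{2\pi\mathrm il/j}$. Additivity of cumulants gives Good's formula [15]:
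$$\mathbb E\Xi^x=0\quad(0<|x|<j),\qquad\mathbb E\Xi^x=j\kappa_j(x)\quad(|x|=j).\tag{5}$$
By Lemma 10, $\mathbb E\lambda^x\le(H^2/k)^{|x|}W_0(x)$. Also $\|f\|_\infty\le e^{O(H^2)}\|f\|_{W_0}$ for every $f$ on tuples of length at most $H$. By the last assertion of Lemma 9, its exceptional event can therefore be absorbed in the estimates below.

For $f$ on $X^i$ with $1\le i\le j$, apply Lemma 9 to $F(v)=\sum_xf(x)v^x$ with $h=i$. The remainder $R_f$ has leading part $F$, and (4) gives
$$\mathbb E|R_f(\Xi)|^2\le H^{O(i)}(Mk)^{-i}\|f\|_{W_0}^2,$$
$$\mathbb E\sum_{a\in X}\lambda(a)|\partial_aR_f(\Xi)|^2\le H^{O(i)}M^{1-i}k^{-i}\|f\|_{W_0}^2.$$
The implied constants do not depend on $C_1$.

For (a), take $i=j$. Euler's identity and (5) give $\mathbb E\sum_a\Xi(a)\partial_aR_f(\Xi)=j^2\sum_x\kappa_j(x)f(x)$. Now $|\Xi(a)|\le\lambda(a)$ and $|\lambda|=j$. Cauchy–Schwarz and duality yield
$$\sum_xg_j(x)^2/W_0(x)\le H^{O(j)}n^{2j}M^{1-j}k^{-j}\le kH^{O(j)-C_1(j-1)}.$$

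For (b), formula (5) gives
$$j\sum_x\kappa_j(x)f(x_A)f'(x_B)=\mathbb E[R_f(\Xi)R_{f'}(\Xi)]-\mathbb ER_f(\Xi)\,\mathbb ER_{f'}(\Xi).$$
The bilinear form in (b) thus has norm at most $H^{O(j)}n^j(Mk)^{-j/2}\le H^{O(j)-C_1j/2}$. Both claims follow for a large absolute $C_1$. □

**Definition 3.** *Let $\nu$ be a measure on a finite set $\mathcal Y$. A function $c$ on $\mathcal Y^v$ is $\delta$-flat if both conditions below hold, with norms taken in $L^2$ of powers of $\nu$.*

*(i) After fixing any nonempty set of coordinates, its $L^2$ norm in the remaining coordinates is at most $\delta$. In particular, $|c|\le\delta$.*

*(ii) For every split of the coordinates into two nonempty sets, the resulting integral operator has norm at most $\delta$.*

**Lemma 12.** *(Flat decomposition) There is a set $\mathcal Y$ of size $e^{O(H^2)}$, with a measure $\nu_*$ of mass at most $65kH$. Each element of $\mathcal Y$ represents a multiset of at most $H$ points of $X$. Taking unions maps measures on multisets of $\mathcal Y$ to measures on multisets of $X$, and the following hold for $2\le j\le H$.*

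*(a) $G_j$ is the image of a sum of at most $H^j$ terms $\sum_{y\in\mathcal Y^v}c(y)\nu_*^yu_y$, where $1\le v\le j$ and $c$ is $H^{-25j}$-flat.*

*(b) Let $P$ be the image of $\mathrm{Poi}(H^4\nu_*)$. If $|A|\le1$ and $\varphi(S)=P[A(S+\cdot)]$, then $\sum_{|x|=j}W_0(x)(\nabla_x\varphi(S))^2\le(2H)^j$ for every $S$.*

*Proof.* Put $w(x)=\nu_0(x)+\eta^{-2j}g_j(x)^2/W_0(x)$ for $|x|=j$, omitting the second term when $j=1$. Define
$$\nu(y)=\sum_xw(x)\,\#\{I\ne\emptyset:x_I=y\}.$$
By Lemmas 10 and 11(a), $\sum_y2^{|y|}\nu(y)\le\sum_x3^{|x|}w(x)\le65kH$. Counting index sets also gives, for nonempty $I\subseteq[s]$,
$$\sum_{y\in X^s:\,y_I=y'}\nu(y)\le H^s\nu(y').\tag{6}$$

Let $W(x)=\max_\Pi\prod_{I\in\Pi}\nu(x_I)\ge W_0(x)$. Call the maximizing partition the *type* of $x$. To break ties, assign distinct powers of two to the subsets of $[j]$ and maximize their sum over the blocks. Use the same rule for subtuples. Then the restriction of a type to a union of its blocks is the type of that subtuple.

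For each partition $\Pi$ of $[j]$, put
$$c_\Pi(x)=g_j(x)\,\mathbf 1\{x\text{ has type }\Pi\}/W(x).$$
Regard this as a function with one coordinate for each block, and give each coordinate the measure $\nu$.

*Condition (i).* Fix some blocks, with union $K$. If the resulting function is nonzero, maximality of the type gives $\prod_{I\in\Pi,\,I\subseteq K}\nu(x_I)\ge\nu(x_K)$. Its squared norm is therefore at most
$$\frac1{\nu(x_K)}\sum_{x_{K^c}}\frac{g_j(x)^2}{W_0(x)}\le\eta^{2j}.\tag{7}$$

*Condition (ii).* Let $A,B$ be complementary nonempty unions of blocks of $\Pi$, and test against $f(x_A)f'(x_B)$. We may restrict $f,f'$ to subtuples of types $\Pi|_A,\Pi|_B$. Their norms are then $\|f\|_W,\|f'\|_W$.

On the support of $f(x_A)f'(x_B)$, the type of $x$ is either $\Pi$ or a partition with a block meeting both $A$ and $B$. So the bilinear form equals the sum in Lemma 11(b), minus the contributions of these crossing types.

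Fix a crossing type, and let $K$ be the union of its crossing blocks. For fixed $x_K$, (7) bounds the sum over the other blocks by
$$\eta^j\,\|f(x_{K\cap A},\cdot)\|_2\,\|f'(x_{K\cap B},\cdot)\|_2.$$
Now sum over the crossing blocks with their weights $\nu$. Cauchy–Schwarz and (6) bound the result by $\eta^jH^j\|f\|_W\|f'\|_W$. There are at most $H^j$ types. Hence $c_\Pi$ is $2H^{2j}\eta^j$-flat.

*The cluster space.* Let $\mathcal Y$ consist of the pairs $(y,I)$ with $\nu(y)>0$ and $I\subseteq[|y|]$. Such a pair has mass $\nu_*(y,I)=\nu(y)$ and represents $y_I$. We have
$$u_y=\sum_I(-1)^{|y|-|I|}(z^{y_I}-1).\tag{8}$$
Substitute (8) for each block. This increases the norms of $c_\Pi$ by at most $2^{j/2}$, which proves (a).

For (b), fix a partition with $v$ blocks. By (8), Cauchy–Schwarz and (1),
$$\sum_x\prod_{I\in\Pi}\nu(x_I)\,(\nabla_x\varphi(S))^2\le2^j\,v!\,H^{-4v}\le2^j.$$
Sum over the at most $H^j$ partitions. □

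In the next three lemmas we work on $\mathcal Y$ and write $\nu$ for $\nu_*$. Put $P_*=\mathrm{Poi}(H^4\nu)$, and let $G$ be one of the sums in Lemma 12(a). Passing to the image on $X$ preserves convolution and does not increase norms.

**Lemma 13.** *(An almost invariant law) There is a law $\omega$ of mean size at most $3H^2|\nu|$ with $\|G\omega P_*\|\le H^{-10}$.*

*Proof.* Let $Y_1,\dots,Y_{j-1}$ be independent with law $\mathrm{Poi}(\nu)$, and let $Y$ be their union. Summing over the terms of $G$, define
$$b(y)=\sum_c\ \sum_{y_1,\dots,y_{v-1}}c(y_1,\dots,y_{v-1},y)\prod_{l<v}\big(Y_l(y_l)-\nu(y_l)\big).$$
Mecke's formula gives $\mathbb E[(Y_l(y)-\nu(y))z^{Y_l}]=\nu(y)u_y\,\mathbb Ez^{Y_l}$. Thus
$$\mathbb E[\langle\nu b,u\rangle z^Y]=G\,\mathbb Ez^Y.\tag{9}$$

Let $B_l(y,y')$ be the change in $b(y')$ when $y$ is added to $Y_l$. Put $N=H^{20}$. Call an outcome *good* if $|b|\le1/N$ and every $B_l$ is $(1/N)$-flat. Apply Lemma 14 one layer at a time. Since $H^jH^{4j}H^{-25j}\le1/N$, bad outcomes have negligible probability.

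Let $\tilde b=b$ on good outcomes and $\tilde b=0$ otherwise. For $|s|\le N$, define the probability laws
$$\xi_s=z^Y\,\mathrm{Poi}(\nu(1+s\tilde b)),\qquad T_s=\mathbb E\xi_s.$$

Identify a measure $\mu$ having all moments with the formal series $\int\prod_y(1+u_y)^{S(y)}d\mu(S)$. Let $\Gamma_s$ be the part of $\partial_sT_s/T_s$ of degree at most $H$ in $u$. A coefficient of degree $i$ in $T_s$ is a polynomial of degree at most $i$ in $s$. The same holds for $\log T_s$. Hence $\Gamma_s$ is a polynomial of degree less than $H$ in $s$.

For $i\le H$, the coefficients of degree $i$ in $T_s$ have total absolute value $e^{O(Hi)}$, by the moment bounds for Poisson variables. The same follows for $1/T_s$. Also $|b|\le(1+|Y|+|\nu|)^H$. Thus (9) and Cauchy–Schwarz on the bad event show that $\|\Gamma_0-G\|$ is negligible.

We now average over positions on this curve. For $-H\le i\le H$, put $s_i=\frac N{2H}(i+t_i)$ with $|t_i|\le H^{-2}$. Lagrange interpolation gives
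$$\Gamma_0=\sum_i\ell_i\Gamma_{s_i},\qquad\ell_i=\prod_{l\ne i}\frac{s_l}{s_l-s_i}.$$
For $i\neq0$ we have $\prod_{l\ne0,i}|l|/|l-i|=(H!)^2/((H+i)!(H-i)!)\le1$. It follows that every $\ell_i$ is $O(1)$, even for complex $|t_l|\le2H^{-2}$. Cauchy's estimate gives $\partial\ell_i/\partial t_i=O(H^2)$ on the real box.

Let the $t_i$ be independent, each with a fixed smooth bump density rescaled to $[-H^{-2},H^{-2}]$. Let $\chi$ be the resulting density of $\mathbf s=(s_i)$, and put $\omega=\int\chi\prod_iT_{s_i}\,d\mathbf s$. Its mean size is at most $(2H+1)(H+1)|\nu|$.

By Lemma 15, up to an error $O(H^{-19})$ the measure $G\omega P_*$ equals
$$P_*\sum_i\int\chi\ell_i\,\partial_{s_i}\prod_lT_{s_l}\,d\mathbf s=-P_*\int\Big(\sum_i\partial_{s_i}(\chi\ell_i)\Big)\prod_lT_{s_l}\,d\mathbf s.$$
The right side has norm $O(H^4/N)$. □

**Lemma 14.** *Let $c$ be $\delta$-flat on $\mathcal Y^v$, with $2\le v\le H$, and let $Y\sim\mathrm{Poi}(\nu)$. Outside an event of negligible probability, $\sum_y(Y(y)-\nu(y))c(y,\cdot)$ is $H^4\delta$-flat.*

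*Proof.* We use the matrix Bernstein inequality [22], which extends to Poisson weights by binomial approximation. Let $M_y$ be $p\times p'$ matrices of operator norm at most $\delta$. Suppose that $\sum_y\nu(y)M_yM_y^T$ and $\sum_y\nu(y)M_y^TM_y$ have norm at most $\delta^2$. Then, for $t\ge6$,
$$\Pr\Big\{\Big\|\sum_y(Y(y)-\nu(y))M_y\Big\|_{\mathrm{op}}>t\delta\Big\}\le(p+p')e^{-t}.$$

For condition (i), fix a nonempty set of the remaining coordinates and view $c(y,\cdot)$ as a column vector. All the hypotheses follow from condition (i) for $c$.

For condition (ii), view $c(y,\cdot)$ as an operator. Its norm is bounded by condition (i). The two variance bounds are condition (ii), with $y$ placed on either side of the split.

Take $t=H^4$. The dimensions and the number of choices are $e^{O(H^3)}$, so a union bound applies. □

**Lemma 15.** *In the notation of the proof of Lemma 13, $\|(\partial_sT_s-\Gamma_sT_s)P_*\|\le H^{-20}$ for $|s|\le N$.*

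*Proof.* Fix $s$ and drop it from the notation. Let $|A|\le1$ and $\varphi(S)=P_*[A(S+\cdot)]$. Define a polynomial of degree at most $H$ in the multiplicities of $S$ by
$$p(S)=\sum_{|K|\le H}T[\nabla_K\varphi]\cdot\big(\text{coefficient of }u_K\text{ in }z^S/T\big),$$
where $K$ runs over multisets. Put $R=\varphi-p$. By construction,
$$T[\nabla_KR]=0\quad(|K|\le H),\qquad(\partial_sT-\Gamma T)[\varphi]=(\partial_sT)[R].\tag{10}$$
The coefficient bounds for $1/T$ give $|\nabla_KR(S)|\le e^{O(H^2)}(1+|S|)^H$ for $|K|\le H$.

*A variance bound.* Let $\psi$ satisfy this growth bound, and put $q_i^2=\sum_{|y|=i}\nu^y\xi[\nabla_y\psi]^2$. We claim that
$$\mathrm{Var}\,\xi[\psi]\le13H\sum_{i\ge1}\frac{\mathbb Eq_i^2}{i!}+\text{negligible}.\tag{11}$$
Apply the Poincaré inequality in (1) to $(Y_1,\dots,Y_{j-1})$. Additions that start or end at a bad outcome contribute negligibly, by Mecke's formula, the growth bound and Cauchy–Schwarz.

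Between good outcomes, adding $y$ to $Y_l$ multiplies $\xi$ by $(1+u_y)\exp\langle\nu B(y,\cdot),u\rangle$, where $B=sB_l$ is $1$-flat. The change in $\xi[\psi]$ is therefore
$$\sum_{i\ge1}\frac1{i!}\,\xi\big[\langle\nu B(y,\cdot),\nabla\rangle^i\psi\big]+\sum_{i\ge0}\frac1{i!}\,\xi\big[\langle\nu B(y,\cdot),\nabla\rangle^i\nabla_y\psi\big].$$

The operator with rows $B(y,\cdot)^{\otimes i}$ has norm at most one. Indeed, its Gram kernel is the entrywise $i$-th power of the Gram kernel of $B$. Entrywise multiplication by a positive semidefinite kernel with diagonal at most one does not increase the operator norm.

So the $i$-th term of the first sum has $L^2(\nu)$ norm at most $q_i/i!$ as a function of $y$. By Cauchy–Schwarz, the $i$-th term of the second has norm at most $q_{i+1}/i!$. Finally,
$$\Big(\sum_{i\ge1}\frac{(1+i)q_i}{i!}\Big)^2\le13\sum_{i\ge1}\frac{q_i^2}{i!}.$$
Summing over the layers proves (11).

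*Iteration.* Put $\beta_i=\frac{H^{3i}}{i!}\,\mathbb E\sum_{|y|=i}\nu^y\xi[\nabla_yR]^2$. For $i>H$, the differences of $p$ vanish, so (1) and Jensen's inequality give $\beta_i\le H^{-i}$. For $1\le i\le H$, (10) and (11) give
$$\beta_i\le13H\sum_{l\ge1}\Big(\frac{H+1}{H^3}\Big)^l\beta_{i+l}+\text{negligible}\le\sup_{l\ge1}\beta_{i+l}+\text{negligible}.$$
Thus $\beta_1\le H^{-H}$. Since $|\tilde b|\le1$ and $|\nu|\le e^H$,
$$|(\partial_sT)[R]|=\Big|\mathbb E\sum_y\nu(y)\tilde b(y)\,\xi[\nabla_yR]\Big|\le(|\nu|\beta_1)^{1/2}\le H^{-20}.$$
Together with (10), this proves the lemma. □

### Proof of Corollary 2

We may assume $n\le d^2$. Let $D_L$ be the law of one observation. Apply Theorem 4 with $\rho=0$ and $\alpha=\epsilon$. It gives a family with $\log|\mathcal E|\le n(\log d/\epsilon)^{O(1)}$ that separates every rejected $D_L$ from $D_0$ by more than $\epsilon/2$.

For a fixed event $E$,
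$$D_L(E)-D_0(E)=d^{-2}\sum_{i,j}c_{ij}\tanh L_{ij},\qquad|c_{ij}|\le1/2.$$
On the convex set $\|U\|_{\mathrm{op}},\|V\|_{\mathrm{op}}\le3\sqrt d$, this function of $(U,V)$ is $3/\sqrt{dr}$-Lipschitz. The set has probability at least $1-2e^{-d/2}\ge3/4$.

Compose the function with the Euclidean projection onto this set. The result has the same Lipschitz bound and is odd in $U$. By Gaussian concentration, its absolute value exceeds $\epsilon/2$ with probability at most $2e^{-\epsilon^2dr/72}$. Hence $2|\mathcal E|e^{-\epsilon^2dr/72}\ge1/4$, which gives the claim. □

### Proof of Proposition 3

(a) Test whether $D$ is uniform on $[N]$ or uniform on some half of $[N]$. After Huber contamination, the distance to the uniform law is at most $0.1$ in the first case and at least $0.4$ in the second. This distance can be estimated to any constant accuracy from $O(N/\log N)$ samples [18].

Now choose the half at random, and let $m\le c\epsilon'N$ for a small constant $c$. With probability $0.99$, at most $\epsilon'm$ draws are repeats. The adaptive adversary replaces each repeat by a random unused element. Under both hypotheses, the result is a uniform sequence of distinct elements.

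(b) Sample off-diagonal positions uniformly, and test whether the off-diagonal part is symmetric or antisymmetric. Among $O(d)$ observations, some pair $(i,j),(j,i)$ appears with probability at least $0.9$. The first such pair is uniformly distributed, so it is unaltered with probability at least $0.8$. Its two values then decide the test.

For the lower bound, draw a uniformly random symmetric sign matrix. The adaptive adversary negates every observation below the diagonal whose mirror position was also observed. The resulting sample has exactly the law of a sample from a uniformly random antisymmetric matrix. The expected number of changes is at most $m^2/(d(d-1))$. When $m\le c\epsilon'd^2$, they fit within the budget with probability $0.99$. □
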